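# The Memory Price of the Inclusion Property in General Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

For uniform pages, Belady's rule is optimal at every cache size, and its caches are nested: a larger one always contains a smaller one. We ask how much additional memory an offline algorithm needs to keep both properties when pages differ in size or cost. For a fixed finite set of page types and all capacities up to $M$, the worst-case answer is $0$, $\Theta(\log M)$ or $\Theta(M)$. It is $0$ for a single type, $\Theta(\log M)$ for several types with the same cost per unit size, and $\Theta(M)$ otherwise.

In the Bit Model, with largest page size $S$, we give a one-pass algorithm that uses next-request times to maintain $L$ nested caches. Each cache pays at most the fractional optimum for its capacity and uses at most $\lceil\log_2(L+1)\rceil S$ additional memory. The logarithm is necessary even for page sizes 1 and 2. If the cost may grow by a factor $1+\epsilon$, then $\Theta(S\log(1/\epsilon))$ additional memory is the worst-case requirement for serving all capacities at once in this model.

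## 1 Introduction

Suppose all pages have the same size and cost. Belady's rule [3] evicts the page whose next request is latest. Mattson, Gecsei, Slutz and Traiger [13] showed that this rule is optimal and has the *inclusion property*: at every moment, the contents of a cache are contained in those of any larger cache. One ranking of the pages therefore describes optimal caches of all sizes. In particular, all levels of an inclusive memory hierarchy can be run optimally at the same time.

In the *general caching problem*, pages have different sizes and costs. Two standard special cases are the *Bit Model*, where cost equals size, and the *Fault Model*, where all costs are 1 [9]. Both are strongly NP-hard [5, 8]. Albers, Arora and Khanna [1] showed that a little additional memory goes a long way. In the Bit Model, room for one more page of the largest size suffices to match the optimum of a linear programming relaxation. For arbitrary costs, room for a constant number of such pages gives a constant approximation ratio. Later work includes a 4-approximation without additional memory [2], better ratios with a proportionally larger cache [6], and flow-based bounds for long traces [4].

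These guarantees concern one capacity at a time. Denning and Slutz [7] gave optimal policies with the inclusion property for pages of different sizes, but their model charges for memory over time and has no fixed capacity. With fixed capacities, the doubling method of incremental approximation (see [10]) gives nested caches at the price of a constant factor in cost or in memory.

This paper asks whether the additive guarantee of [1] can hold for all capacities at once, with nested caches. We know of no earlier additive upper or lower bound for this question. We find that inclusion has a logarithmic price in the Bit Model and a linear price as soon as costs are not proportional to sizes.

### 1.1 Problem Statement and Results

We are given requests $\sigma_1,\dots,\sigma_n$. Each page $p$ has a positive integer size $\mathrm{SIZE}(p)\le S$ and a positive cost. The pair consisting of its size and cost is its *type*.

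A *schedule* $A$ is a sequence of page sets with $A(0)=\emptyset$ and
$$\sigma_t\in A(t)\subseteq A(t-1)\cup\{\sigma_t\}.$$
It pays the cost of $\sigma_t$ whenever $\sigma_t\notin A(t-1)$, and its *memory* is $\max_t \mathrm{SIZE}(A(t))$. We write $A\subseteq B$ if $A(t)\subseteq B(t)$ for all $t$. Prefetching would not help, because postponing each load until the page is requested preserves inclusion and increases neither cost nor memory.

For a capacity $M\ge S$, let $\mathrm{OPT}(M)$ be the least cost of a schedule with memory at most $M$. Let $\mathrm{OPT_{LP}}(M)\le \mathrm{OPT}(M)$ be the fractional optimum, defined in Section 2.1.

A *nested family* for a set of capacities has a schedule $A_M$ for each capacity $M$, with $A_M\subseteq A_{M'}$ whenever $M\le M'$. It uses *additional memory* $X\ge0$ if every $A_M$ has memory at most $M+X$.

Let $\mathcal T$ be a finite set of types with largest size $S$. Define $X_{\mathcal T}(M)$ as the least $X$ such that every request sequence over $\mathcal T$ has a nested family for the capacities $S,S+1,\dots,M$ that uses additional memory $X$ and costs at most $\mathrm{OPT}$ at each capacity.

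**THEOREM 1.1.** *Fix a nonempty finite set $\mathcal T$ of types and let $M\to\infty$. With constants depending on $\mathcal T$,*

1. *$X_{\mathcal T}(M)=0$ if $\mathcal T$ has one type,*
2. *$X_{\mathcal T}(M)=\Theta(\log M)$ if $\mathcal T$ has at least two types and all have the same ratio of cost to size,*
3. *$X_{\mathcal T}(M)=\Theta(M)$ otherwise.*

Part 1 is the theorem of Mattson et al. [13]. Most of our work goes into part 2. Its upper bound holds for arbitrary page sizes and comes in three forms.

**THEOREM 1.2.** *In the Bit Model, each of the following nested families can be computed in polynomial time.*

1. *For any $L$ given capacities, a family in which $A_M$ has cost at most $\mathrm{OPT_{LP}}(M)$ and memory at most $M+\lceil\log_2(L+1)\rceil S$.*
2. *For all $M\ge S$, a family in which $A_M$ has cost at most $\mathrm{OPT_{LP}}(M)$ and memory at most $M+(2\log_2\lceil M/S\rceil+2)S$.*
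3. *For fixed $0<\epsilon\le1$ and all $M\ge S$, a family in which $A_M$ has cost at most $(1+\epsilon)\mathrm{OPT_{LP}}(M)$ and memory at most $M+(2\log_2(1/\epsilon)+9)S$.*

For $L=1$, part 1 is the guarantee of [1] mentioned above. The algorithms for parts 1 and 2 solve no linear program. They make one pass over the sequence and need only $S$ and the next-request times.

**THEOREM 1.3.** *Let $a<b$ be positive integers and let $q>16b$ be a power of 4. In the Bit Model there are a request sequence with page sizes $a$ and $b$, and at most $q$ integer capacities in $[b,4bq^3]$, with the following property. Every nested family for these capacities with additional memory at most*
$$\frac{\log_4(q/16b)}{480\,b^2}-4b$$
*costs at least $\bigl(1+\frac1{8q^3}\bigr)\mathrm{OPT}$ at one of them.*

The bound does not depend on running time. Take $a=1$ and $b=2$, and scale the sizes to $S/2$ and $S$. Then $L$ capacities require $\Omega(S\log L)$ additional memory, the capacities up to $M$ require $\Omega(S\log(M/S))$, and ratio $1+\epsilon$ requires $\Omega(S\log(1/\epsilon))$. Thus all three parts of Theorem 1.2 have the right order of growth.

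### 1.2 Ideas and Techniques

The upper bound inserts a new cache between two nested ones. We bound the volume by which neighboring caches differ, and show that the new cache can then follow Belady's rule without ever evicting a page that its smaller neighbor retains. Each insertion needs one page of slack, so inserting medians gives a logarithm.

For the lower bound, we regard each large page as a point whose coordinates are its request time and the first capacity at which it is kept. Linear programming duality shows that a good nested family must distribute these points very evenly. Schmidt's theorem on irregularities of distribution [14] limits how evenly this can be done. We prove the one-sided, averaged version that we need by subdividing intervals in the manner of Schmidt. To pass to two fixed page sizes, we use the repeated halving argument of discrepancy theory [11, 12].

### 1.3 Organization

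Section 2 proves Theorem 1.2 and Section 3 proves Theorem 1.3. Section 4 treats costs that are not proportional to sizes and completes the proof of Theorem 1.1. Section 5 lists open questions.

## 2 Nested Caches for the Bit Model

### 2.1 The LP and a Relaxed Belady Rule

A *gap* is a pair of times $s<u$ of consecutive requests to one page. It has the size of that page, *ends* at $u$, and *spans* the times strictly between $s$ and $u$. A schedule *drops* the gap if it evicts the page at one of those times, and otherwise *keeps* it.

Let $F_0$ be the total cost of the first requests to all pages. The relaxation of [1], written with one variable $x_g\in[0,1]$ per gap, is
$$\text{minimize } F_0+\sum_g \mathrm{SIZE}(g)(1-x_g)$$
$$\text{subject to } \mathrm{SIZE}(\sigma_t)+\sum_{g\text{ spans }t}\mathrm{SIZE}(g)\,x_g\le M\quad\text{for all }t.$$
Its value is $\mathrm{OPT_{LP}}(M)$.

When comparing next requests, we give pages that are never requested again distinct fictitious request times beyond $n$. A schedule $A$ is *ordered* if every page it evicts at time $t$ has a later next request than every page of $A(t)\setminus\{\sigma_t\}$.

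**DEFINITION 2.1.** *Let $A\subseteq Z$ be schedules. We call $A$* $M$-safe under $Z$ *if $A$ is ordered and $\mathrm{SIZE}(A(t))\ge M$ at every time $t$ at which $A$ evicts a page that lies in $Z(t)$.*

Usually $Z$ will be the schedule $\mathrm{ALL}$ that never evicts. Its cost is $F_0$, and it is $M$-safe under itself for every $M$.

**LEMMA 2.1.** *If $A$ is $M$-safe under $Z$ and $M\ge S$, then*
$$\mathrm{COST}(A)\le \mathrm{OPT_{LP}}(M)+\mathrm{COST}(Z)-F_0 .$$

*Proof.* Call a gap *charged* if $A$ drops it at a time $t$ at which its page lies in $Z(t)$. Every other gap dropped by $A$ is also dropped by $Z$. It therefore suffices to prove, for every feasible $x$ and every $u\le n$, that
$$\sum_{\substack{g\text{ charged}\\ g\text{ ends by }u}}\mathrm{SIZE}(g)\ \le\sum_{g\text{ ends by }u}\mathrm{SIZE}(g)(1-x_g).$$
We use induction on $u$. Assume the left side is positive, and let $t<u$ be the last time at which $A$ drops a charged gap that ends by $u$. Let $G$ be the set of gaps that span $t$ and end by $u$.

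Since $A$ is ordered, each page of $A(t)\setminus\{\sigma_t\}$ has its current gap in $G$. Each charged gap ending in $(t,u]$ was dropped by time $t$, so it belongs to $G$ and its page is outside $A(t)$. These charged gaps therefore have total size at most
$$\mathrm{SIZE}(G)-\bigl(M-\mathrm{SIZE}(\sigma_t)\bigr)\le\sum_{g\in G}\mathrm{SIZE}(g)(1-x_g),$$
by safety and the constraint at time $t$. Adding the induction hypothesis for $t$ proves the claim. □

### 2.2 Inserting a Cache

For $A\subseteq B$, write
$$\|B-A\|=\max_t\mathrm{SIZE}(B(t)\setminus A(t)).$$
We allow $A$ to be the sequence $\emptyset$ of empty sets, and regard it as $0$-safe. Given a threshold $\theta\ge S$, the procedure in Figure 1 builds a schedule $C$ between $A$ and $B$.

```
1.  C(0) := empty set;
2.  For t = 1 to n do
3.      C := (C(t−1) ∪ {σ_t}) ∩ B(t);
4.      While SIZE(C \ A(t)) > θ do
5.          remove the page of C \ {σ_t} whose next request is latest;
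6.      C(t) := C;
```

Figure 1: The procedure Split$(A,B,\theta)$

We say that $C$ *trims* at time $t$ if line 5 is executed at that time.

**LEMMA 2.2.** *Let $B$ be an ordered schedule, and let $A\subseteq B$ be an ordered schedule or $\emptyset$. Then $C=\mathrm{Split}(A,B,\theta)$ has the following properties.*

1. *$C$ is an ordered schedule, $A\subseteq C\subseteq B$, and $\|C-A\|\le\theta$.*
2. *If $C$ trims at time $t$, then $\mathrm{SIZE}(C(t)\setminus A(t))>\theta-S$. If also $A\neq\emptyset$, then at time $t$ the schedule $A$ evicts a page of $B(t)$.*
3. *$\|B-C\|\le\max\{0,\ \|B-A\|-\theta+S\}$.*

*Proof.* We use induction on $t$. After line 3 we have $A(t)\subseteq C\subseteq B(t)$.

Suppose the test in line 4 succeeds. If $A=\emptyset$, then $\theta\ge S$ ensures that $C$ has a page other than $\sigma_t$. Otherwise $\sigma_t\in A(t)$, and so
$$C\setminus A(t)\ \subseteq\ \bigl(C(t-1)\setminus A(t-1)\bigr)\cup\bigl(A(t-1)\setminus A(t)\bigr).$$
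The first set on the right has size at most $\theta$. Hence $C$ still contains a page that $A$ evicts at time $t$. This page lies in $B(t)$, and its next request is later than that of every page in $A(t)\setminus\{\sigma_t\}$. Line 5 therefore removes a page outside $A(t)$. Since that page has size at most $S$, part 2 follows, as do the inclusions and the bound in part 1.

A page lost in line 3 is evicted by the ordered schedule $B$. A page lost in line 5 is the latest one remaining. Thus $C$ is ordered.

For part 3, if $C$ trims at time $t$, then part 2 gives $\mathrm{SIZE}(B(t)\setminus C(t))<\|B-A\|-\theta+S$. If it does not, then $B(t)\setminus C(t)\subseteq B(t-1)\setminus C(t-1)$. □

**LEMMA 2.3.** *Let $A\subseteq B\subseteq Z$, where $A$ is $M_A$-safe and $B$ is $M_B$-safe under $Z$. Suppose that $\|B-A\|\le M_B-M_A+\omega S$ for some $\omega\ge0$.*

1. *For each $M\in[M_A,M_B]$ there is a schedule $C$ between $A$ and $B$ that is $M$-safe under $Z$ and satisfies*
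$$\|C-A\|\le M-M_A+(\omega+1)S,\qquad \|B-C\|\le M_B-M.$$
2. *For any set of fewer than $2^d$ capacities in $[M_A,M_B]$ there is a nested family between $A$ and $B$ in which each $C_M$ is $M$-safe under $Z$ and*
$$\|C_M-A\|\le M-M_A+(\omega+d)S.$$

*Proof.* For part 1, let $C=\mathrm{Split}(A,B,M-M_A+(\omega+1)S)$. Both inequalities follow from Lemma 2.2. To check safety, suppose that $C$ evicts a page of $Z(t)$ at time $t$.

If $C$ trims at time $t$, then either $A=\emptyset$ or $A$ evicts a page of $B(t)\subseteq Z(t)$. In both cases $\mathrm{SIZE}(A(t))\ge M_A$, and Lemma 2.2(2) gives $\mathrm{SIZE}(C(t))\ge M$.

If $C$ does not trim, then $B$ evicts the same page. Hence $\mathrm{SIZE}(B(t))\ge M_B$, and $\|B-C\|\le M_B-M$ gives $\mathrm{SIZE}(C(t))\ge M$.

For part 2, use induction on $d$. Apply part 1 to a median capacity $M$, which leaves fewer than $2^{d-1}$ capacities on each side. Place the smaller ones between $A$ and $C$, with $\omega+1$ in place of $\omega$. Place the larger ones between $C$ and $B$, with $0$ in place of $\omega$. The bound for the smaller capacities is immediate. For a larger capacity $M'$,
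$$\|C_{M'}-A\|\le \bigl(M'-M+(d-1)S\bigr)+\bigl(M-M_A+(\omega+1)S\bigr),$$
as required. □

### 2.3 Families with No Loss in Cost

Assign to $\mathrm{ALL}$ a capacity $M_\infty$ that exceeds the total size of the pages and every other capacity we use. In this subsection $Z=\mathrm{ALL}$, so Lemma 2.1 bounds the cost of an $M$-safe schedule by $\mathrm{OPT_{LP}}(M)$.

*Proof of Theorem 1.2(1).* Apply Lemma 2.3(2) with $A=\emptyset$, $B=\mathrm{ALL}$, $\omega=0$ and $d=\lceil\log_2(L+1)\rceil$. □

*Proof of Theorem 1.2(2).* Put $B_0=\emptyset$. Obtain $B_{k+1}$, for capacity $(2^{k+1}-1)S$, by applying Lemma 2.3(1) to $B_k$ and $\mathrm{ALL}$ with $\omega=0$. The second inequality of that lemma allows us to repeat this step. The memory of $B_k$ exceeds its capacity by at most $kS$.

Next insert the capacities $jS$ with $2^k\le j\le 2^{k+1}-2$ between $B_k$ and $B_{k+1}$, using Lemma 2.3(2) with $\omega=1$ and $d=k$. Every capacity $jS$ now has a schedule with memory at most $jS+(2\lfloor\log_2j\rfloor+1)S$.

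For a general $M$, use the schedule with $j=\lceil M/S\rceil$. Only $O(n)$ schedules are needed, since $\mathrm{ALL}$ serves every $M\ge nS$. □

In both constructions, all calls of Split can be advanced together, one request at a time.

### 2.4 Families with Ratio $1+\epsilon$

Here a cache ignores the evictions forced on it by much larger caches, because those evictions are cheap in total.

*Proof of Theorem 1.2(3).* Put $\delta=\epsilon/5$ and $F=\mathrm{OPT_{LP}}$. The function $F$ is continuous and nonincreasing, with values in $[F_0,nF_0]$. Let $M_j$ be the least capacity with $F(M_j)=F(S)(1+\delta)^{-j}$, for those $j=0,\dots,J$ for which one exists. Then $J=O(\delta^{-1}\log n)$, and each $M_j$ can be found by linear programming.

We serve a capacity $M$ by the schedule for the largest $M_j\le M$. This loses a factor of at most $1+\delta$.

Let $k=\lceil\delta^{-2}\rceil$, so that $(1+\delta)^{-k}\le\delta$. For $gk>J$, put $N_g=M_\infty$ and $B_g=\mathrm{ALL}$. For the remaining $g\ge0$, in decreasing order, put
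$$N_g=M_{gk},\qquad B_g=\mathrm{Split}(\emptyset,B_{g+1},N_g+2S).$$
By Lemma 2.2, the schedule $B_g$ has memory at most $N_g+2S$ and is $(N_g+S)$-safe under $B_{g+1}$. Moreover,
$$\|B_{g+1}-B_g\|\le N_{g+1}-N_g+S. \tag{2.1}$$

We claim that $B_g$ is $N_g$-safe under $B_{g+2}$. It remains to consider a time at which $B_g$ evicts a page of $B_{g+2}(t)\setminus B_{g+1}(t)$. Then $B_{g+1}$ evicts this page too, so $\mathrm{SIZE}(B_{g+1}(t))\ge N_{g+1}+S$. Now (2.1) proves the claim.

Use $B_g$ for the capacity $M_{gk}$. Insert the capacities $M_j$ with $gk<j<(g+1)k$ between $B_g$ and $B_{g+1}$ by Lemma 2.3(2), with $Z=B_{g+2}$, $\omega=1$ and $d=\lceil\log_2k\rceil$. The additional memory is at most
$$(3+d)S\le(2\log_2(1/\epsilon)+9)S.$$

Finally, let $v_g=\mathrm{COST}(B_g)-F_0$, which is zero for $gk>J$. Lemma 2.1 gives $v_g\le F(N_g)+v_{g+1}$, and summing a geometric series gives $v_g\le2F(N_g)$. For $gk\le j<(g+1)k$, the schedule for $M_j$ therefore costs at most
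$$F(M_j)+v_{g+2}\le(1+2\delta)F(M_j).$$
Since $(1+\delta)(1+2\delta)\le1+\epsilon$, the proof is complete. □

## 3 The Lower Bound for the Bit Model

Fix $a$, $b$ and $q$ as in Theorem 1.3. We first find a pattern of small pages that large pages cannot imitate. We then build a request sequence in which every good nested family must imitate it.

### 3.1 A Pattern That Cannot Be Imitated

For a real $q\times q$ matrix $D$, define
$$\widehat D(\phi,i)=\sum_{\phi'\le\phi}\ \sum_{r\le i}D(\phi',r),\qquad
\Phi(D)=\frac1q\sum_{i=1}^q\Bigl(\max_\phi\widehat D(\phi,i)-\frac1q\sum_\phi\widehat D(\phi,i)\Bigr).$$
The function $\Phi$ is subadditive and positively homogeneous. Let $U$ be the all-ones matrix, and put
$$\kappa=\frac{\log_4(q/16b)}{48b^2}>0.$$

**LEMMA 3.1.** *If $Y$ has at most $b$ nonzero entries in each row, then $\Phi(Y-U)\ge qb\kappa$.*

*Proof.* Let $D=Y-U$. For an interval $I$ of rows, put $\mu_I(i)=\max_{\phi\in I}\widehat D(\phi,i)$. For each power $\ell\le q$ of 4, divide the rows into consecutive intervals of length $\ell$. Let $h_\ell$ be the average of $\mu_I(i)$ over these intervals and all $i$. Then $h_{4\ell}\ge h_\ell$ and $\Phi(D)=h_q-h_1$.

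Fix $\ell\le q/(16b)$ and an interval $I$ of length $4\ell$ with quarters $I_1,\dots,I_4$. Put $G(i)=\mu_{I_1}(i)-\mu_{I_4}(i)$. Then
$$\mu_I(i)-\frac14\sum_{j=1}^4\mu_{I_j}(i)\ \ge\ \frac{|G(i)|}4. \tag{3.1}$$

Suppose column $i>1$ of $Y$ vanishes on $I$. Then $\widehat D(\phi,i)-\widehat D(\phi,i-1)=c-\phi$ for all $\phi\in I$, where $c$ does not depend on $\phi$. Consequently
$$G(i)-G(i-1)\ge\min I_4-\max I_1>2\ell.$$
At most $4\ell b$ columns fail to vanish on $I$. So the columns split into at most $5\ell b$ runs, within each of which $G$ increases by at least $2\ell$ per step.

In a run of length $k$, pair the first term with the last, the second with the second to last, and so on. This shows that the values $|G(i)|$ in the run sum to at least $\ell(k^2-1)/2$. By the Cauchy–Schwarz inequality,
$$\sum_i|G(i)|\ \ge\ \frac\ell2\Bigl(\frac{q^2}{5\ell b}-5\ell b\Bigr)\ \ge\ \frac{q^2}{10b}-\frac{5q^2}{512b}\ \ge\ \frac{q^2}{12b}.$$
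With (3.1), this gives $h_{4\ell}-h_\ell\ge q/(48b)$. There are at least $\log_4(q/16b)$ such values of $\ell$. □

**LEMMA 3.2.** *There are an integer $1\le N\le q$ and a nonnegative integer matrix $P$ with row sums at most $N$ such that*
$$\Phi(bQ-aP)\ge\kappa$$
*for every nonnegative integer matrix $Q$ with row sums at most $\lceil aN/b\rceil$.*

*Proof.* Suppose not, and let $\lambda=b/a$. Starting from $P_0=U$ and $N_0=q$, we obtain nonnegative integer matrices $P_k$ with row sums at most $N_k$, where
$$N_{k+1}=\lceil N_k/\lambda\rceil,\qquad \Phi(bP_{k+1}-aP_k)<\kappa.$$
Let $K$ be the least integer with $\lambda^K\ge q$. Since $\sum_{j\ge0}\lambda^{-j}=b/(b-a)\le b$, we have
$$N_K<q\lambda^{-K}+b\le b+1,\qquad \sum_{k<K}\lambda^k<qb.$$
In particular, $P_K$ has at most $b$ nonzero entries per row. On the other hand,
$$a(\lambda^KP_K-U)=\sum_{k<K}\lambda^k(bP_{k+1}-aP_k).$$
Hence $\Phi(\lambda^KP_K-U)<qb\kappa$, contrary to Lemma 3.1. □

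Fix such $P$ and $N$, and put $N'=\lceil aN/b\rceil$.

### 3.2 The Request Sequence

We first describe an arrangement that is infinite in both directions. Time is divided into *periods*. Each period consists, in order, of $2q$ *spacer blocks*, $4q$ *source blocks* and $4q$ *target blocks*. Each block $u$ consists of $q$ *slots* $(u,1),\dots,(u,q)$. The boundary that follows a slot is called a *link* and belongs to the same block.

For $1\le h\le2q$, let $V_h$ be the set of all blocks except the first $h$ spacers of each period. For $1\le r\le q$ and $u\in V_{2r-1}$, let $f_r(u)$ be the $4q$-th successor of $u$ in $V_{2r-1}$. It lies in the same period or the next one. If $u$ is the $j$-th source block of a period, then $f_r(u)$ is the $j$-th target block of that period, whatever the value of $r$.

Every page is requested exactly twice, so we identify it with its gap. There are two kinds of pages.

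- **Small pages**, of size $a$. For each $r$, each non-source block $u\in V_{2r-1}$ and each $\phi$, there are $P(\phi,r)$ small pages from slot $(u,\phi)$ to slot $(f_r(u),\phi)$. These belong to *batch* $r$.
- **Large pages**, of size $b$. For each source block $u$ and each $\phi$, there are $N'$ large pages from $(u,\phi)$ to $(f_1(u),\phi)$.

Now retain $R=8q^3$ consecutive periods and the pages with both ends in them. In each slot, request first the pages that end there and then the pages that start there.

The pages starting in one slot have total size at most $bq$, and there are $10q^2R$ slots. Thus every solution, integral or fractional, has cost at most
$$20bq^3R. \tag{3.2}$$

**Fractional solutions.** For $1\le i\le q$, define $x^i$ as follows. It keeps the small pages of batches $r\le i$ and drops the other small pages. It keeps each large page starting in a slot $(u,\phi)$ to the extent
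$$\frac{a}{bN'}\sum_{r\le i}P(\phi,r)\ \le\ 1.$$
The *load* of a link is the kept volume that crosses it. Under $x^i$, the large pages have the same load as small pages of batches $r\le i$ would have had if we had also placed them at the source blocks.

For fixed $\phi$ and $r$, the intervals from $(u,\phi)$ to $(f_r(u),\phi)$, with $u\in V_{2r-1}$, cross every link of the infinite arrangement exactly $4q$ times. So every link has load at most
$$m_i=4qa\sum_\phi\sum_{r\le i}P(\phi,r)\ \le\ 4aq^3$$
under $x^i$, with equality outside the first and last periods.

The gaps spanning a second request all cross the link before its slot. The gaps spanning a first request all cross the link after its slot. Hence $x^i$ is feasible for capacity $m_i+b$.

Our capacities are $M_i=m_i+2b\le4bq^3$. Theorem 1.2(1), with $L=1$, gives
$$\mathrm{OPT}(M_i)\le\mathrm{COST}(x^i). \tag{3.3}$$

**Prices.** At level $i$, give each link of a block in $V_{2i}$ the price $y_i(e)=1/(4q^2)$. All other links have price zero. Let $\pi_i(p)$ be the total price of the links crossed by page $p$.

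A *test block* is one of the first $2q$ source blocks of a period other than the first or last.

**LEMMA 3.3.** *The following hold at every level $i$.*

1. *A large page has $\pi_i(p)=1$. A small page of batch $r$ has $\pi_i(p)\le1$ if $r\le i$, and $\pi_i(p)\ge1$ if $r>i$.*
2. *The pages ending in slot $\phi$ of a test block are $P(\phi,r)$ small pages of each batch $r$. Each satisfies $|1-\pi_i(p)|\ge1/(4q)$.*

*Proof.* A large page crosses $4q^2$ links, all of them priced. A page of batch $r$ crosses exactly $4q^2$ links of blocks in $V_{2r-1}$. We have $V_{2r-1}\supset V_{2i}$ for $r\le i$ and $V_{2r-1}\subset V_{2i}$ for $r>i$. This proves part 1.

Fewer than $4q$ blocks precede a test block $u$ in its period. Thus $f_r^{-1}(u)$ is a target block of the previous period. It follows that the pages ending in $u$ are as stated, and that they cross all the spacers of the period of $u$. The sets $V_{2r-1}$ and $V_{2i}$ differ in at least one of these spacers, and each spacer has $q$ links. This proves part 2. □

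### 3.3 Proof of Theorem 1.3

Consider a nested family with additional memory $X\le\kappa/10-4b$. Let $A_i$ be its schedule for $M_i$, and let $z^i_p\in\{0,1\}$ indicate whether $A_i$ keeps $p$. Put $H=X+2b$.

The kept pages that cross a link are in the cache together. So every link has load at most $m_i+H$ under $z^i$.

Let $\Delta_i=\mathrm{COST}(A_i)-\mathrm{COST}(x^i)=\sum_p\mathrm{SIZE}(p)(x^i_p-z^i_p)$. Writing $1=\pi_i(p)+(1-\pi_i(p))$ gives
$$\Delta_i=\sum_e y_i(e)\bigl(\mathrm{load}_{x^i}(e)-\mathrm{load}_{z^i}(e)\bigr)+\sum_p\mathrm{SIZE}(p)\bigl(1-\pi_i(p)\bigr)(x_p^i-z_p^i). \tag{3.4}$$
We multiply (3.4) by $4q$ and bound the two sums.

Every term of the second sum is nonnegative, by Lemma 3.3(1). For a test block $u$, let $E_{u,i}$ be the total size of the pages that end in $u$ and have $z^i_p\ne x_p^i$. By Lemma 3.3(2), the second sum contributes at least $\sum_uE_{u,i}$.

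In the first sum, each priced block contributes the average of $\mathrm{load}_{x^i}-\mathrm{load}_{z^i}$ over its links. This is at least $-H-m_i$ in the first and last periods, and at least $-H$ elsewhere. For a test block $u$ it is at least $-H+W_{u,i}$, where $W_{u,i}$ is the maximum minus the average of $\mathrm{load}_{z^i}$ over the links of $u$. Each period has $10q$ blocks, so
$$4q\Delta_i\ \ge\sum_{u\text{ test}}(W_{u,i}+E_{u,i})-10qRH-20q\,m_i. \tag{3.5}$$

We now use inclusion. For a test block $u$, let $Q_u(\phi,r)$ count the large pages starting at $(u,\phi)$ for which $r$ is the least index with $z^r_p=1$. The row sums of $Q_u$ are at most $N'$. Because the family is nested, $A_i$ keeps exactly $\sum_{r\le i}Q_u(\phi,r)$ of the large pages starting at $(u,\phi)$.

Put $D_u=bQ_u-aP$. Only large pages start in $u$, and only small pages end there. The load under $z^i$ of the link after $(u,\phi)$ is therefore
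$$c+\widehat D_u(\phi,i)+\eta(\phi).$$
Here $c$ is the load of the link before $u$, and $\eta(\phi)$ is the sum of $a(x_p^i-z_p^i)$ over the pages ending in the first $\phi$ slots of $u$. Any two values of $\eta$ differ by at most $E_{u,i}$. Hence
$$W_{u,i}+E_{u,i}\ \ge\ \max_\phi\widehat D_u(\phi,i)-\frac1q\sum_\phi\widehat D_u(\phi,i).$$
The average of the right side over $i$ is $\Phi(D_u)$, which is at least $\kappa$ by Lemma 3.2.

There are $2q(R-2)\ge qR$ test blocks, and $20qm_i\le80aq^4\le10qRb$. Averaging (3.5) over $i$ yields
$$4q\cdot\frac1q\sum_i\Delta_i\ \ge\ qR(\kappa-10X-30b)\ \ge\ 10qRb.$$
So $\Delta_i\ge5Rb/2$ for some $i$. For this $i$, (3.2) and (3.3) give
$$\mathrm{COST}(A_i)\ \ge\ \Bigl(1+\frac1{8q^3}\Bigr)\mathrm{COST}(x^i)\ \ge\ \Bigl(1+\frac1{8q^3}\Bigr)\mathrm{OPT}(M_i).\qquad\Box$$

## 4 Costs Not Proportional to Sizes

When two types differ in cost per unit size, two capacities already conflict. This covers the Fault Model with two page sizes, and unit-size pages with two costs.

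**THEOREM 4.1.** *Consider two types of size at most $S$ whose ratios of cost to size are $\alpha>\beta$. Put $\gamma=2\alpha/\beta+\alpha/(\alpha-\beta)$, and let $K$ be a common multiple of the two sizes. There is a request sequence over these types with the following property. Every nested family for the capacities $K+S$ and $2K+S$ that costs at most $(1+\frac1{20\gamma})\mathrm{OPT}$ at both uses additional memory at least $K/(2\gamma)-S$.*

*Proof.* Take five disjoint groups of pages, each of total size $K$. The groups $G_1,\dots,G_4$ have ratio $\alpha$, and $G_0$ has ratio $\beta$. Request them in the order
$$G_1\,G_2\ \mid\ G_1\,G_3\,G_0\ \mid\ G_2\,G_0\,G_4\ \mid\ G_3\,G_4 .$$
The three marked links are crossed by $\{G_1,G_2\}$, $\{G_2,G_3,G_0\}$ and $\{G_3,G_4\}$, respectively. As in Section 3.2, a set of gaps can be kept with memory at most $S$ above its largest load.

We measure savings relative to dropping every gap. With capacity $K+S$, keeping $G_1,G_0,G_4$ saves $(2\alpha+\beta)K$. With capacity $2K+S$, keeping $G_1,\dots,G_4$ saves $4\alpha K$. Every schedule costs at most $10\alpha K$, so the family may fall short of these savings by at most $\alpha K/(2\gamma)$.

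Let $X$ be the additional memory and put $H=X+S$. Let $f\le f'$ be the volumes of $G_0$ kept by the smaller and the larger cache.

By the first and third links, the smaller cache saves at most $2\alpha(K+H)+\beta f$. By the middle link, the larger cache saves at most $2\alpha K+\alpha(2K+H-f')+\beta f'$. Therefore
$$K-f\le\frac{2\alpha}\beta\Bigl(H+\frac K{2\gamma}\Bigr),\qquad f'\le\frac\alpha{\alpha-\beta}\Bigl(H+\frac K{2\gamma}\Bigr).$$
Adding these inequalities gives $K\le\gamma H+K/2$, and hence $H\ge K/(2\gamma)$. □

*Proof of Theorem 1.1.* Part 1 is in [13].

In part 2, scaling the costs gives the Bit Model with at least two sizes. The upper bound is Theorem 1.2(2). The lower bound is Theorem 1.3, with $b=S$ and with $q$ the largest power of 4 such that $4bq^3\le M$.

In part 3, the lower bound is Theorem 4.1 with the largest admissible $K\le(M-S)/2$. For the upper bound, use an optimal schedule for capacity $M$ at every capacity. □

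## 5 Concluding Remarks

Our bounds for the Bit Model agree in order of growth, but their constants are far apart. The upper bound is small in practical ranges: three nested caches need two extra pages each, and a thousand need ten. The lower bound becomes positive only for an enormous number of capacities. It would be interesting to determine the exact coefficient of $S\log_2L$, and to decide whether two nested caches can always manage with one extra page.

For costs that are not proportional to sizes, Theorem 4.1 shows that a constant factor in cost is unavoidable with $o(M)$ additional memory. We do not know the best such factor, even for pages of unit size.
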